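\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cb}{\overline{\mathbb{C}}_+}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dg}{\mathrm{diag}}
\newcommand{\pdet}{\operatorname{pdet}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE The Exponential Cost of Non-Minimum-Phase Nodes in Tightly-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As its algebraic connectivity grows, a statically coupled network of biproper nodes converges in $\mathcal H_\infty$ norm to a rank-one system, provided that the harmonic mean of the nodes is stable and no two nodes share a zero in the closed right half-plane. We show that the unshared zeros permitted by this theorem have an exponential cost. Let every node have gain at least one on the imaginary axis, and let the algebraic connectivity be at least $\lambda>1$. If $m$ nodes have a zero within pseudo-hyperbolic distance $r$ of one point of the right half-plane, then the network is unstable or its gain $\gamma$ satisfies $1+\lambda\gamma\geq((\lambda+r)/(1+\lambda r))^m$, whatever the graph and the other nodes. The underlying inequality is asymptotically attained for every $\lambda>1$. Suppose further that the nodes are stable, have bounded gain, and have boundedly many right-half-plane zeros each, $k$ in total, in a fixed compact set. Then the hypotheses of the convergence theorem force instability on every graph whose non-zero Laplacian eigenvalues lie between $\lambda$ and a threshold exponential in $k$. First-order examples show that this threshold can indeed be singly exponential, and give the exact growth rate of the least gain at high connectivity when the zeros lie in a real interval.
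\end{abstract}

\section{Introduction}
Strong coupling is usually expected to make a network simpler. Since the work of Bamieh et al.~\cite{BJMP}, the response of a network to disturbances has been related to its Laplacian spectrum, with larger eigenvalues giving more coherent behavior. Min, Pates and Mallada~\cite{MPM} extended this picture to heterogeneous nodes. They showed that, as the algebraic connectivity $\lambda_2(L)$ grows, the transfer matrix $T(s)$ approaches a rank-one matrix determined by the harmonic mean $\bar g(s)$ of the node dynamics.

The zeros of the nodes play a special role in that theory. A zero shared by several nodes can attract poles of $T(s)$, but a zero that belongs to a single node does not obstruct uniform convergence. This leads to~\cite[Theorem 8]{MPM}: biproper nodes with stable $\bar g(s)$ and no shared zero in the closed right half-plane become coherent in $\mathcal H_\infty$ norm. Any number of the nodes may be non-minimum-phase. Separately, \cite[Section V]{MPM} gives estimates that do not depend on the network size, on sets where $\bar g(s)$ and the inverse node dynamics stay uniformly bounded. It is natural to hope that the two results combine into a scalable $\mathcal H_\infty$ theory.

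In this paper, we show that they do not, and we measure the obstruction. The coherent response inherits the right-half-plane zeros of all the nodes, and it does so as soon as the connectivity passes a threshold that is independent of the network size. For static coupling, and nodes with gain at least one on the imaginary axis, our results are as follows.
\begin{itemize}
\item If $\lambda_2(L)>1$, the gain of a stable network is bounded below in terms of a product with one factor per node (Theorem~\ref{thm:gain}). The bound is exponential in the number of nodes with a zero in a given compact subset of the open right half-plane. No assumption is made on $\bar g(s)$. With $\ell$ tightly-connected clusters, the exponent is divided by $\ell$ (Theorem~\ref{thm:cluster}).
\item Let the nodes also be stable, with bounded gain and boundedly many right-half-plane zeros each, $k$ in total, in a fixed compact set. Whenever~\cite[Theorem 8]{MPM} applies, the network is unstable on every graph with $\lambda\leq\lambda_2(L)\leq\lambda_n(L)<ce^{\kappa k}$. Here $\lambda>1$ is arbitrary and $c,\kappa>0$ do not depend on $n$ or $k$ (Theorem~\ref{thm:gap}).
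\item The inequality of Theorem~\ref{thm:gain} is attained up to a factor exponentially close to one, at every connectivity above the threshold (Theorem~\ref{thm:tight}). For zeros in a real interval and growing connectivity, the optimal growth rate of the gain is a conformal modulus, and stable first-order nodes attain it (Theorem~\ref{thm:interval}).
\end{itemize}
The exponential gain bound extends to strictly proper nodes and dynamic coupling, with the threshold measured on a circle around the zeros (Corollary~\ref{cor:general}).

The closest prior works are~\cite{MPM} and its sequel~\cite{MPM2}. The convergence theorems of~\cite{MPM2} exclude the zeros of $\bar g(s)$, and its time-domain results assume a bound on the gain of $T(s)$, for which passivity is sufficient. Neither paper gives a lower bound for unshared zeros. That right-half-plane zeros force large peaks is classical~\cite{FL,Chen}, and the limit of Theorem~\ref{thm:gain} at infinite connectivity is the usual Poisson--Jensen inequality for $\bar g(s)$. Bounds of that kind were recently applied to the zeros of multi-converter power systems in~\cite{YWGX}. The difficulty here is finite connectivity. The perturbation estimate of~\cite{MPM} requires $\lambda_2(L)$ to exceed the gain of $\bar g(s)$, which is itself exponentially large, so it cannot transfer the classical bound to the network. We use a Schwarz--Pick inequality for determinants instead.

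Growth of the gain with the network size is also familiar from string instability~\cite{SPH,MB,PY}, where disturbances accumulate along a long chain. The effect studied here is caused by high connectivity, and it is present on the complete graph.

The rest of the paper proceeds as follows. Section~\ref{sec:setup} describes the model. Section~\ref{sec:gain} bounds the gain and Section~\ref{sec:gap} proves instability. Section~\ref{sec:tight} gives matching examples, Section~\ref{sec:app} treats general coupling and random nodes, and Section~\ref{sec:concl} concludes.

\emph{Notation:} $\Cp$ is the open right half-plane and $\D$ is the open unit disc. The imaginary axis and the closed half-plane $\Cb$ include $\infty$. A rational matrix is stable if it has no pole in $\Cb$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm, which is infinite for unstable systems. We set $j=\sqrt{-1}$ and $\uu=\one/\sqrt n$, and $V_\perp$ is a real orthonormal basis of $\uu^\perp$. The pseudo-inverse of $L$ is $L^\dagger$, and $\pdet L$ is the product of its non-zero eigenvalues. The pseudo-hyperbolic distance between $s,z\in\Cp$ is $|s-z|/|s+\bar z|$.

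\section{Problem Setup}\label{sec:setup}
We use the model of~\cite{MPM}. There are $n\geq2$ nodes with proper real-rational dynamics $g_i(s)$, and $G=\dg\{g_i\}$. They are coupled through a scalar transfer function $f(s)$ and a symmetric Laplacian $L$ with eigenvalues $0=\lambda_1(L)\leq\dots\leq\lambda_n(L)$. The transfer matrix and the coherent dynamics are
\[
T=(I+GfL)^{-1}G,\qquad \bar g=\Big(\frac1n\sum_{i=1}^ng_i^{-1}\Big)^{-1}.
\]
We write $T_L$ when the graph varies, and put $Y=G^{-1}$. Until Section~\ref{sec:app} we work under the following assumption.

\begin{asmp}\label{as:1}
$f=1$, and $|g_i|\geq1$ on the imaginary axis for every $i$.
\end{asmp}

This fixes the unit in which connectivity is measured. Any biproper nodes without imaginary zeros satisfy it after $G$ and $L$ are scaled by reciprocal constants. The nodes need not be stable.

\subsection{Motivating Example: Identical All-Pass Nodes}\label{ssec:example}
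Let $g_i=g=(1-s)/(1+s)$ and $L=\lambda(I-\uu\uu^T)$. Then
\[
T=g\,\uu\uu^T+\frac{g}{1+\lambda g}(I-\uu\uu^T).
\]
For $\lambda<1$ the network is stable, and its gain $1/(1-\lambda)$ does not depend on $n$. For $\lambda\geq1$ it is unstable, and as $\lambda\to\infty$ the shared zero $s=1$ attracts $n-1$ poles.

\subsection{The Goal of This Work}
Heterogeneity can remove this instability. Under Assumption~\ref{as:1}, \cite[Theorem 8]{MPM} states that
\[
\lim_{\lambda_2(L)\to\infty}\|T-\bar g\,\uu\uu^T\|_\infty=0
\]
if $\bar g$ is stable and no two nodes share a zero in $\Cp$. We ask how large the gain must be in a network that is stable above the threshold $\lambda_2(L)=1$, and how strong the coupling must be before this limit takes effect.

Our gain bounds already hold for the scalar function
\[
\alpha=\uu^TT\uu ,
\]
the average response to a uniform input. It is the counterpart of $\bar g$ at finite connectivity, and $\|\alpha\|_\infty\leq\|T\|_\infty$.

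\subsection{Preliminaries}
\subsubsection{Factorization}
Let $B_i(s)=\prod_z(s-z)/(s+\bar z)$, where $z$ runs over the zeros of $g_i$ in $\Cp$ with multiplicity, and let $k=\sum_i\deg B_i$. Put $B=\dg\{B_i\}$ and $Q=BY$. By the maximum principle, $Q$ is stable and $\|Q\|_\infty\leq1$. Moreover, $B_i$ and $Q_{ii}$ have no common zero in $\Cb$. Define
\[
\chi=\det(Q+BL),\quad\text{so that}\quad T=(Q+BL)^{-1}B .
\]

\begin{lem}\label{lem:coprime}
$T$ is finite at $s\in\Cb$ if and only if $\chi(s)\neq0$.
\end{lem}
\begin{proof}
Sufficiency is clear. Suppose that $T(s)$ is finite and $v^T(Q+BL)=0$ at $s$. The identity $(Q+BL)T=B$ gives $v^TB=0$, and then $v^TQ=0$. Hence $v=0$.
\end{proof}

\subsubsection{Two Known Bounds}
If $F$ is analytic on $\overline\D$ and vanishes at $p_1,\dots,p_k\in\D$, counted with multiplicity, then division by a Blaschke product gives
\begin{equation}\label{eq:jensen}
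|F(0)|\leq|p_1\cdots p_k|\max_{\overline\D}|F| .
\end{equation}
We also use~\cite[Lemma 4]{MPM}, with the threshold given in its proof. At a point where $|\bar g|\leq M_1$ and all $|g_i^{-1}|\leq1$, the matrix $T$ is finite whenever $\lambda_2(L)>1+M_1$, and
\begin{equation}\label{eq:mpm}
\|T-\bar g\,\uu\uu^T\|\leq\frac{(1+M_1)^2}{\lambda_2(L)-1-M_1}.
\end{equation}

\section{Gain of Stable Networks}\label{sec:gain}
The main tool is an inequality for the zeros of a perturbed diagonal matrix of Blaschke products. For one Blaschke product and a constant perturbation, it reduces to a familiar computation with a disc automorphism. In general the zeros may interact, but their product obeys the same bound as if they did not.

\begin{lem}\label{lem:sp}
Let $B=\dg\{B_i\}$ consist of finite Blaschke products on $\D$ of total degree $k$, and let $b_i=|B_i(0)|$. Let $A$ be a matrix function analytic on $\overline\D$ with $\|A\|\leq\eta$, where $0<\eta<1$. Then $\det(B+A)$ has no zero on the unit circle and exactly $k$ zeros $p_1,\dots,p_k$ in $\D$, and
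\[
|p_1\cdots p_k|\leq\prod_{i=1}^n\rho_i,\qquad \rho_i=\frac{b_i+\eta}{1+\eta b_i}.
\]
\end{lem}
\begin{proof}
On the unit circle $B$ is unitary, so $B+xA$ is invertible for $0\leq x\leq1$. The argument principle gives the number of zeros.

After multiplying the rows by unimodular constants, we may assume $B_i(0)=b_i$. Let $\mathcal I=\{i:b_i<1\}$. For $i\notin\mathcal I$ we have $B_i=1$ and $\rho_i=1$. For $i\in\mathcal I$ we have $0<\rho_i<1$, and $C_i=(B_i-b_i)/(1-b_iB_i)$ is a Blaschke product with $C_i(0)=0$. Given $t$ in the polydisc $\D^{\mathcal I}$, put
\[
N_i=b_it_i+\rho_iC_i,\qquad D_i=t_i+b_i\rho_iC_i\qquad(i\in\mathcal I),
\]
and $N_i=D_i=1$ otherwise. Define
\[
F_t=\det\big(\dg\{N_i\}+\dg\{D_i\}A\big).
\]

We claim that $|N_i|>\eta|D_i|$ on the unit circle. For $i\in\mathcal I$,
\begin{align*}
N_i-b_iD_i&=(1-b_i^2)\rho_iC_i,\\
D_i-b_iN_i&=(1-b_i^2)t_i .
\end{align*}
Suppose that $|N_i|\leq\eta|D_i|$ at a point of the circle. The first identity shows that $D_i\neq0$, so $v=N_i/D_i$ satisfies $|v|\leq\eta$. Every such $v$ has $|v-b_i|\leq\rho_i|1-b_iv|$. The two identities now give $\rho_i\leq\rho_i|t_i|$, a contradiction.

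Hence $F_t$ has no zero on the circle, and its number of zeros in $\D$ does not depend on $t$. Their power sums are contour integrals that depend analytically on $t$. By Newton's identities, their product $p(t)$ is analytic on $\D^{\mathcal I}$, and clearly $|p(t)|\leq1$. If $t_i=0$, the $i$th row of the matrix vanishes at the origin, so $p(t)=0$. The Schwarz lemma, applied in each variable in turn, yields
\[
|p(t)|\leq\prod_{i\in\mathcal I}|t_i| .
\]
Finally, take $t_i=\rho_i$. Then $D_i=\rho_i(1+b_iC_i)$ has no zero in $\overline\D$, and $N_i/D_i=B_i$. Thus $F_t$ has the same zeros as $\det(B+A)$.
\end{proof}

For $\lambda>1$ and $s_0\in\Cp$, define
\[
\Pi_\lambda(s_0)=\prod_{i=1}^n\frac{\lambda+|B_i(s_0)|}{1+\lambda|B_i(s_0)|}.
\]
A minimum-phase node contributes the factor $1$, and every other node contributes a larger factor.

\subsection{Tightly-Connected Networks}
\begin{thm}\label{thm:gain}
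Let Assumption~\ref{as:1} hold, let $\lambda_2(L)\geq\lambda>1$, and suppose that $T$ is stable. Then $\alpha$ has exactly $k$ zeros in $\Cp$, and for every $s_0\in\Cp$,
\begin{equation}\label{eq:main}
\frac{1+\lambda\|\alpha\|_\infty}{1+\lambda|\alpha(s_0)|}\geq\Pi_\lambda(s_0).
\end{equation}
In particular, if $m$ nodes have a zero within pseudo-hyperbolic distance $r<1$ of $s_0$, then
\begin{equation}\label{eq:exp}
1+\lambda\|T\|_\infty\geq\Big(\frac{\lambda+r}{1+\lambda r}\Big)^m .
\end{equation}
\end{thm}
\begin{proof}
Let $\eta=1/\lambda$ and $R_\tau=L^\dagger+\tau\uu\uu^T$, where $\tau\in\mathbb C$ and $|\tau|\leq\eta$. Then $\|R_\tau\|\leq\eta$. For $\tau\neq0$ we have $R_\tau^{-1}=L+\tau^{-1}\uu\uu^T$ and $\det R_\tau=\tau/\pdet L$. The formula for a rank-one update of a determinant gives
\begin{align}
\det(B+QR_\tau)&=\det(Q+BL+\tau^{-1}B\uu\uu^T)\det R_\tau\nonumber\\
&=\frac{\chi\,(\alpha+\tau)}{\pdet L}.\label{eq:id}
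\end{align}
By continuity, \eqref{eq:id} also holds for $\tau=0$.

Pass to the variable $w=(s-s_0)/(s+\bar s_0)\in\D$ and apply Lemma~\ref{lem:sp} with $A=QR_\tau$. Since $\chi$ has no zero, $\alpha+\tau$ has exactly $k$ zeros in $\D$, and their product has modulus at most $1/\Pi_\lambda(s_0)$. The case $\tau=0$ gives the first claim. Now choose $|\tau|=\eta$ with $|\alpha(s_0)+\tau|=|\alpha(s_0)|+\eta$. By \eqref{eq:jensen},
\[
|\alpha(s_0)|+\eta\leq\frac{\|\alpha\|_\infty+\eta}{\Pi_\lambda(s_0)},
\]
which is \eqref{eq:main}. For \eqref{eq:exp}, note that the $m$ nodes have $|B_i(s_0)|\leq r$, and that $(\lambda+b)/(1+\lambda b)$ decreases in $b$.
\end{proof}

\begin{rem}
The example of Section~\ref{ssec:example} has $m=n$, $r=0$ and bounded gain for each $\lambda<1$. The threshold $\lambda=1$ therefore cannot be lowered. Note also that the proofs so far use neither real coefficients nor properness of the nodes, and that they apply verbatim to any disc in place of $\Cp$.
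\end{rem}

\subsection{Networks with Several Clusters}
A network made of $\ell$ tightly-connected groups has at most $\ell$ small Laplacian eigenvalues. The cost of the zeros can be spread over these modes, but no further.

\begin{thm}\label{thm:cluster}
Let Assumption~\ref{as:1} hold, and let $\lambda>1$. If $L$ has at most $\ell$ eigenvalues smaller than $\lambda$, then for every $s_0\in\Cp$,
\[
(1+2\lambda\|T\|_\infty)^\ell\geq\Pi_\lambda(s_0).
\]
\end{thm}
\begin{proof}
We may assume that $T$ is stable and that there are exactly $\ell$ such eigenvalues. Collect them in a diagonal matrix $\Lambda$, with orthonormal eigenvectors $V$. For $\zeta\in\mathbb C^\ell$, put $E_\zeta=\dg\{\zeta_i\}-\Lambda$ and
\[
L_\zeta=L+VE_\zeta V^T,\qquad \Delta_\zeta=\det(I_\ell+E_\zeta V^TTV).
\]
The polynomial $\zeta\mapsto\Delta_\zeta(s_0)$ equals $1$ where $E_\zeta=0$, which is inside the polydisc of radius $\lambda$. By the maximum principle, there is a $\zeta$ with all $|\zeta_i|=\lambda$ and $|\Delta_\zeta(s_0)|\geq1$. For this $\zeta$ we have $\|L_\zeta^{-1}\|\leq1/\lambda$ and
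\[
\det(B+QL_\zeta^{-1})=\chi\,\Delta_\zeta/\det L_\zeta .
\]
As before, Lemma~\ref{lem:sp} and \eqref{eq:jensen} give $\|\Delta_\zeta\|_\infty\geq\Pi_\lambda(s_0)$. Since $\|E_\zeta\|\leq2\lambda$, we also have $\|\Delta_\zeta\|_\infty\leq(1+2\lambda\|T\|_\infty)^\ell$.
\end{proof}

Thus, if $m$ nodes have a zero in a fixed compact subset of $\Cp$, a bounded gain requires a number of eigenvalues below $\lambda$ that is at least proportional to $m$.

\section{Instability Before Coherence}\label{sec:gap}
The previous section leaves open whether moderate coupling already makes the network stable and close to its coherent dynamics, large as their gain may be. We now show that it does not, for the following class of nodes.

\begin{asmp}\label{as:2}
Every $g_i$ is stable, satisfies $\|g_i\|_\infty\leq\Gamma$, and has at most $d$ zeros in $\Cp$. These zeros lie in $Z\subset\Cp$, which is a non-degenerate closed real interval or a closed disc centered on the real axis.
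\end{asmp}

Every compact subset of $\Cp$ lies in such a disc. Let $\mu=\mu(Z)$ be the conformal modulus of $\Cp\setminus Z$. That is, there is a conformal map
\[
\Psi:\{1<|\zeta|<e^\mu\}\to\Cp\setminus Z
\]
under which the inner circle corresponds to $Z$. For $0<a<\mu$, let $\mathcal R_a$ be the image of $\{e^a<|\zeta|<e^\mu\}$, and put
\[
M_a=\sup_{s\in\mathcal R_a}\ \max_{z\in Z}\Big|\frac{s+\bar z}{s-z}\Big|^d .
\]
Then $M_a$ is finite, and $M_a\to1$ as $a\to\mu$. Since $Y=B^{-1}Q$, we have $\|Y\|\leq M_a$ on $\mathcal R_a$.

\begin{lem}\label{lem:ring}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $\lambda>M_a$ and $K=\lambda M_a/(\lambda-M_a)$. There are a real point $s_*\in\mathcal R_a$ and $\kappa>0$, depending only on $Z$ and $a$, with the following property. If $\lambda_2(L)\geq\lambda$ and $T$ is stable, then
\begin{equation}\label{eq:ring}
\|\alpha\|_\infty\geq e^{(\mu-a)k}/K,\qquad|\alpha(s_*)|\geq e^{\kappa k}/K .
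\end{equation}
The same bounds hold for $\bar g$ if it is stable and no two nodes share a zero in $\Cp$.
\end{lem}
\begin{proof}
On $\mathcal R_a$ we have $T=(Y+L)^{-1}$. The matrix $H=V_\perp^T(Y+L)V_\perp$ satisfies $\|H^{-1}\|\leq1/(\lambda-M_a)$. The Schur complement formula, used as in~\cite{MPM}, gives
\begin{equation}\label{eq:schur}
1/\alpha=\uu^TY\uu-\uu^TYV_\perp H^{-1}V_\perp^TY\uu .
\end{equation}
Hence $|1/\alpha|\leq M_a+M_a^2/(\lambda-M_a)=K$ on $\mathcal R_a$. As $\alpha$ has no pole there, $h=\log(K|\alpha\circ\Psi|)$ is harmonic and non-negative on $\{e^a<|\zeta|<e^\mu\}$.

Let $\bar h(x)$ be the mean of $h$ over $|\zeta|=e^x$. Its derivative is the winding number of $\alpha\circ\Psi$ on that circle. By Theorem~\ref{thm:gain}, $\alpha$ has $k$ zeros in $\Cp$. None is in $\mathcal R_a$, so the image of the circle encloses all of them. Thus $\bar h'(x)=k$, and $\bar h(x)\geq k(x-a)$. Letting $x\to\mu$ proves the first bound.

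On the circle $x=(a+\mu)/2$, Harnack's inequality gives $\min h\geq\bar h(x)/C$, with $C$ depending only on $\mu-a$. The image of this circle surrounds $Z$, so it contains a real point $s_*$. This proves the second bound with $\kappa=(\mu-a)/(2C)$.

If no zero is shared, then $1/\bar g$ has exactly $k$ poles in $\Cp$, and $|1/\bar g|\leq M_a\leq K$ on $\mathcal R_a$. The same argument applies to a stable $\bar g$.
\end{proof}

Stability therefore forces $1/\alpha(s_*)$ to be exponentially close to zero. At a real point, however, this quantity increases with the coupling strength at a rate that we can bound from below. It cannot be close to zero at two well-separated strengths.

\begin{thm}\label{thm:gap}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\lambda>1$. There are $c,\kappa>0$, depending only on $\lambda,Z,d,\Gamma$, such that the following holds whenever $\lambda_2(L)\geq\lambda$ and $T_L$ is stable.
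\begin{enumerate}
\item If $T_{tL}$ is also stable for some $t>1$, then
\[
\lambda_n(L)\geq c\,(1-1/t)\,e^{\kappa k}.
\]
\item If $\bar g$ is stable and no two nodes share a zero in $\Cp$, then $\lambda_n(L)\geq c\,e^{\kappa k}$.
\end{enumerate}
\end{thm}
\begin{proof}
Choose $a$ with $M_a<\lambda$, and take $K,\kappa,s_*$ from Lemma~\ref{lem:ring}. Put $\epsilon=Ke^{-\kappa k}$ and $c=1/(3\Gamma^2K)$. If $\epsilon>1/(2\Gamma)$, then $ce^{\kappa k}<1<\lambda_n(L)$ and there is nothing to prove. So assume $\epsilon\leq1/(2\Gamma)$. We treat the second statement as the case $t=\infty$.

From now on $Y=Y(s_*)$. This is a real diagonal matrix, and its diagonal entries have modulus at least $1/\Gamma$ by the maximum principle. For $\sigma\geq1$, let $H_\sigma=V_\perp^T(Y+\sigma L)V_\perp$, which is invertible, and define
\[
x(\sigma)=\uu-V_\perp H_\sigma^{-1}V_\perp^TY\uu,\qquad\phi(\sigma)=\uu^TYx(\sigma).
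\]
Then
\begin{equation}\label{eq:x}
\uu^Tx=1,\qquad (Y+\sigma L)x=\phi\,\uu .
\end{equation}
Here $\phi(\sigma)$ is the right side of \eqref{eq:schur} for the Laplacian $\sigma L$, and $\phi(\infty)=1/\bar g(s_*)$. Lemma~\ref{lem:ring} gives $|\phi(1)|\leq\epsilon$ and $|\phi(t)|\leq\epsilon$.

By \eqref{eq:x}, $\phi=x^T(Y+\sigma L)x$ and $\uu^Tx'=0$. Differentiating,
\[
\phi'=x^TLx\geq\|Lx\|^2/\lambda_n(L).
\]
In particular $\phi$ is non-decreasing, so $|\phi|\leq\epsilon$ on $[1,t]$. The decomposition $Yx=\phi\uu-\sigma Lx$ is orthogonal, and $\|x\|\geq1$. Therefore
\[
\sigma^2\|Lx\|^2=\|Yx\|^2-\phi^2\geq\frac1{\Gamma^2}-\epsilon^2\geq\frac3{4\Gamma^2}.
\]
Integrating from $1$ to $t$ yields
\[
2\epsilon\geq\phi(t)-\phi(1)\geq\frac{3(1-1/t)}{4\Gamma^2\lambda_n(L)},
\]
which implies both statements.
\end{proof}

The conditions of the second statement are those of~\cite[Theorem 8]{MPM}. For such nodes with $k$ large, there are three regimes:
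\begin{enumerate}
\item For $\lambda_n(L)<1/\Gamma$, the network is stable by the small-gain theorem.
\item For $\lambda\leq\lambda_2(L)\leq\lambda_n(L)<ce^{\kappa k}$, it is unstable on every graph.
\item As $\lambda_2(L)\to\infty$, it becomes stable again and coherent.
\end{enumerate}
An unweighted graph has $\lambda_n(L)\leq n$. Hence, once $k>\kappa^{-1}\log(n/c)$, every unweighted graph with $\lambda_2(L)\geq\lambda$ gives an unstable network.

\section{Tightness of the Bounds}\label{sec:tight}
Our lower bounds could hold merely because no stable network exists. We show that this is not the case, and that the exponents in the gain bounds are exact.

\subsection{Fixed Connectivity}
On the complete graph, stability reduces to a scalar condition.

\begin{lem}\label{lem:complete}
Let Assumption~\ref{as:1} hold, and let $L=\lambda(I-\uu\uu^T)$ with $\eta=1/\lambda<1$. Put $v_i=1/(g_i+\eta)$ and $\psi=\frac1n\sum_iv_i$. Suppose that no two $v_i$ share a pole in $\Cb$ and that $\psi$ has no zero in $\Cb$. Then $T$ is stable, $\alpha=1/\psi-\eta$, and
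\[
\|T\|_\infty\leq\frac{\eta}{1-\eta}+\frac{\|1/\psi\|_\infty}{(1-\eta)^2}.
\]
\end{lem}
\begin{proof}
The Sherman--Morrison formula gives
\[
T_{il}=\eta(1-\eta v_i)\delta_{il}+\frac{(1-\eta v_i)(1-\eta v_l)}{n\psi},
\]
and summing the entries gives $\alpha$. In $\Cb$, a pole of $T$ can only occur at a pole of some $v_i$. There $n\psi=v_i+O(1)$. The second term of $T_{ii}$ is thus $\eta^2v_i+O(1)$, which cancels the pole of the first term, and all other entries stay bounded. On the imaginary axis, $|1-\eta v_i|=|g_i|/|g_i+\eta|\leq1/(1-\eta)$, which gives the norm bound.
\end{proof}

\begin{thm}\label{thm:tight}
Let $\lambda>1$, $0<b<1$, $m\geq1$ and $\epsilon>0$, and put $\rho=(1+\lambda b)/(\lambda+b)$. There are $n=2m$ proper real-rational nodes satisfying Assumption~\ref{as:1}, and a point $s_0\in\Cp$, such that for $L=\lambda(I-\uu\uu^T)$:
\begin{enumerate}
\item $\big||B_i(s_0)|-b\big|<\epsilon$ for $i\leq m$, and $B_i=1$ for $i>m$;
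\item $T$ is stable and $\|T\|_\infty\leq C\rho^{-m}$, with $C$ depending only on $\lambda$ and $b$;
\item the left side of \eqref{eq:main} is at most $1+\rho^m+\epsilon$ times the right side.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:tight}. The disjoint union of $\ell$ copies of this network shows that the power $\ell$ in Theorem~\ref{thm:cluster} is also exact on the exponential scale.

\subsection{Growing Connectivity and First-Order Nodes}
The nodes of Theorem~\ref{thm:tight} may have high order, and we do not claim that they are stable. For growing connectivity, the optimal rate is attained by stable first-order nodes, to which~\cite[Theorem 8]{MPM} applies.

\begin{thm}\label{thm:interval}
Let $Z=[z_-,z_+]\subset\Cp$ with $z_-<z_+$, and let $\mu=\mu(Z)$.
\begin{enumerate}
\item Along any sequence of networks that satisfy Assumptions~\ref{as:1} and~\ref{as:2} with fixed $d$, and have $k\to\infty$ and $\lambda_2(L)\to\infty$,
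\[
\liminf\frac1k\log\|T\|_\infty\geq\mu .
\]
\item There are constants $C$ and $\Gamma$, depending only on $Z$, with the following property. For every sufficiently large $n$, there are $n$ first-order nodes that satisfy both assumptions, have $k=n$ distinct zeros, and have stable $\bar g$. For every $L$ with $\lambda_2(L)\geq Ce^{\mu n}$, their network is stable and $\|T\|_\infty\leq Ce^{\mu n}$.
\end{enumerate}
\end{thm}

The first statement follows from \eqref{eq:ring}: fix $a$, take $\lambda=2M_a$, and let $a\to0$ at the end. The second is proved in Appendix~\ref{app:interval}.

By Theorem~\ref{thm:gap}, the connectivity beyond which these nodes are stable on all graphs is therefore $e^{\Theta(n)}$. The modulus $\mu$ is half the exponent in Zolotarev's problem for the intervals $Z$ and $-Z$; see~\cite{BT}. For $Z=[1,2]$ one has $e^\mu\approx11.66$, which is the asymptotic factor by which each further zero multiplies the least possible gain.

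\section{Application: General Coupling and Random Nodes}\label{sec:app}
Assumption~\ref{as:1} excludes strictly proper nodes and couplings such as $f=1/s$. For the gain bound this is not essential. It suffices that the effective algebraic connectivity $|f|\lambda_2(L)$ of~\cite{MPM} be large on one circle around the zeros.

\begin{cor}\label{cor:general}
Let $f$ and $g_i$ be proper and rational. Let $\mathcal D=\{|s-s_0|\leq R\}\subset\Cp$ contain no pole of $f$, and suppose that $|f|\leq F$ and $|fg_i|\geq1/M$ on $\partial\mathcal D$ for all $i$. If $m$ nodes have a zero with $|z-s_0|\leq rR$, where $r<1$, and $\lambda_2(L)\geq\lambda M$ with $\lambda>1$, then
\[
1+\lambda MF\,\|T\|_\infty\geq\Big(\frac{\lambda+r}{1+\lambda r}\Big)^m .
\]
\end{cor}
\begin{proof}
Assume that $T$ is stable. The nodes $Mfg_i$, with static coupling and Laplacian $L/M$, have transfer matrix $MfT$. It has no pole in $\mathcal D$, and its norm there is at most $MF\|T\|_\infty$. Apply Theorem~\ref{thm:gain} on $\mathcal D$, in the variable $w=(s-s_0)/R$.
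\end{proof}

Consider now i.i.d.\ random nodes, as in the concentration results of~\cite[Section V]{MPM}. Suppose that they satisfy the bound on $\partial\mathcal D$ almost surely, and that each has a zero with $|z-s_0|\leq rR$ with probability $p>0$, where $0<r<1$. Let $L_n$ be any Laplacians with $\lambda_2(L_n)\to\infty$, possibly chosen after the nodes are drawn. Applying the law of large numbers and then letting $\lambda\to\infty$ gives
\[
\liminf_{n\to\infty}\frac1n\log\|T_{L_n}\|_\infty\geq p\log\frac1r\qquad\text{almost surely.}
\]
For such populations, dynamics concentration cannot be extended from compact sets to the $\mathcal H_\infty$ norm, however fast the connectivity grows.

\section{Conclusions}\label{sec:concl}
Unshared right-half-plane zeros are compatible with coherence in the limit, but their effects multiply. Above an exact connectivity threshold, zeros in a common compact set force instability or exponential gain, at a rate that our examples attain. For the bounded nodes of Section~\ref{sec:gap}, the coherent regime lies beyond an exponentially long range of coupling strengths in which every graph is unstable.

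Two questions remain. The exponent $\kappa$ in Theorem~\ref{thm:gap} comes from Harnack's inequality, and we have not determined its best value. The theorem also uses real coefficients and a symmetric Laplacian, and we do not know whether it extends to directed networks.

\appendix
\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
We first give an exact example with complex coefficients, and then make it real by a frequency shift. Let $\eta=1/\lambda$. In the notation of Lemma~\ref{lem:complete}, the condition $|g_i|\geq1$ means that $v_i$ lies in
\[
\mathcal K=\{v:|v|\leq|1-\eta v|\}.
\]
This is a closed disc, symmetric about the real axis. It contains $0$ in its interior and does not contain $\lambda$.

\emph{1) Complex nodes.} Let $w=(s-1)/(s+1)$ and $\nu=e^{2\pi j/m}$. Define
\[
g_i=\frac{b-\nu^iw}{1-b\nu^iw}\quad(i\leq m),\qquad g_i=-\frac1b-2\eta\quad(i>m).
\]
These nodes have gain at least one on the axis, and $|B_i|=b$ at $s=1$ for $i\leq m$. We compute
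\[
v_i=\frac1{1+\eta b}\Big(b+\frac{1-b\rho}{\rho-\nu^iw}\Big)\quad(i\leq m),
\]
and $v_i=-b/(1+\eta b)$ for $i>m$. The poles are distinct. Since $\frac1m\sum_{i\leq m}(\rho-\nu^iw)^{-1}=\rho^{m-1}/(\rho^m-w^m)$, we obtain
\[
\frac1\psi=A\Big(1-\frac{w^m}{\rho^m}\Big),\qquad A=\frac{2(b+\eta)}{1-b\rho}>\eta .
\]
By Lemma~\ref{lem:complete}, $T$ is stable and $\alpha=A-\eta-A(w/\rho)^m$. At $s_0=1$, the left side of \eqref{eq:main} equals $1+\rho^{-m}$ and the right side equals $\rho^{-m}$.

\emph{2) A phase shifter.} Write $v_i=c_i+r_i(s)$ with $r_i$ strictly proper, so that $c_i\in\mathcal K\setminus\{0\}$. For every $\delta>0$ there is a stable real-rational $P$ such that $P(j)=j$ and $P$ maps the imaginary axis into the $\delta$-neighborhood of the segment $[-j,j]$.

Indeed, for $\vartheta<1$ close to $1$, the function $\operatorname{artanh}(\vartheta x)/\operatorname{artanh}\vartheta$ maps $\overline\D$ into an arbitrarily small neighborhood of $[-1,1]$. Let $q$ be a Taylor polynomial of high degree, rescaled so that $q(1)=1$. It is real and odd, and $P=jq(w/j)$ has the stated properties because $w=j$ at $s=j$. By adding a small real multiple of $1+w^2$, we also arrange that $\re c_i+P(\infty)\im c_i\neq0$ for all $i$.

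Fix $0<\theta<1$. Since $\mathcal K$ contains the segment $[c_i,\bar c_i]$, we can choose $\delta$ so small that $\theta(\re c_i+P\im c_i)$ maps the imaginary axis into the interior of $\mathcal K$.

\emph{3) Real nodes.} Let $\bar r_i(s)=\overline{r_i(\bar s)}$. For large $\Omega>0$, define the real-rational functions
\begin{align*}
\hat v_i(s)=\theta\big[&r_i(s-j\Omega)+\bar r_i(s+j\Omega)\\
&+\re c_i+P(s/\Omega)\im c_i\big]
\end{align*}
and $\hat g_i=1/\hat v_i-\eta$. These nodes are proper because $\hat v_i(\infty)\neq0$.

Let $\Omega\to\infty$ and consider $s=j\omega$ with $\omega\geq0$. If $|\omega-\Omega|\leq\sqrt\Omega$, then $\hat v_i(s)=\theta v_i(s-j\Omega)+o(1)$. Otherwise $\hat v_i(s)=\theta(\re c_i+P(s/\Omega)\im c_i)+o(1)$. Both estimates are uniform. Hence, for large $\Omega$, $\hat v_i$ maps the imaginary axis into $\mathcal K$, and Assumption~\ref{as:1} holds.

The zeros of $\hat g_i$ are the solutions of $\hat v_i=\lambda$. As $\mathcal K$ is convex and omits $\lambda$, the argument principle shows that their number in $\Cp$ equals the number of poles of $\hat v_i$ there. This is two for $i\leq m$ and zero for $i>m$. Moreover, $\hat v_i(s+j\Omega)\to\theta v_i(s)$ locally uniformly. Let $i\leq m$, and let first $\Omega\to\infty$ and then $\theta\to1$. By Hurwitz's theorem, one zero of $\hat g_i$ has the form $j\Omega+z_i+o(1)$, where $z_i$ is the zero of $g_i$. The other zero is its conjugate. At $s_0=1+j\Omega$ the Blaschke factor of the conjugate tends to $1$ in modulus, so $|\hat B_i(s_0)|\to b$.

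Finally, $\psi$ has real coefficients and $\sum_i\im c_i=0$. The mean of the $\hat v_i$ is therefore
\[
\hat\psi(s)=\theta\big[\psi(s-j\Omega)+\psi(s+j\Omega)-\psi(\infty)\big].
\]
On $\Cb$, $|\psi|$ is bounded away from zero. On the closed upper right quadrant, $\psi(s+j\Omega)-\psi(\infty)\to0$ uniformly. Hence $\hat\psi$ has no zero there for large $\Omega$, and
\[
\frac1{\hat\psi(s)}-\frac1{\theta\psi(s-j\Omega)}\to0
\]
uniformly. The lower quadrant follows by symmetry. For large $\Omega$ the $\hat v_i$ share no pole in $\Cb$, so Lemma~\ref{lem:complete} applies. It gives stability and the bound on $\|T\|_\infty$. As $\Omega\to\infty$ and then $\theta\to1$, both sides of \eqref{eq:main} converge to their values in step 1. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:interval}, Second Statement}\label{app:interval}
We place the zeros at conformally transplanted Chebyshev points and give the nodes alternating signs. This choice of points and weights is borrowed from barycentric rational interpolation~\cite{BBN}.

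\emph{1) The nodes.} Use the variable $w=(s-\sigma)/(s+\sigma)$ with $\sigma=\sqrt{z_-z_+}$. Then $Z$ becomes an interval $[-r,r]\subset\D$. Put $R=e^\mu$, and regard $\Psi$ as a map from $\{1<|\zeta|<R\}$ onto $\D\setminus[-r,r]$, normalized to commute with conjugation. It maps the upper half of the unit circle bijectively onto $[-r,r]$. By Schwarz reflection, for some $R'>R$ it extends analytically to $1/R'\leq|\zeta|\leq R'$, with $\Psi(1/\zeta)=\Psi(\zeta)$. The extension is injective on $1<|\zeta|\leq R'$.

Let $N=n-1$ and $x_i=\Psi(e^{j\pi i/N})$. Let $\epsilon_0=\epsilon_N=1$ and $\epsilon_i=2$ otherwise, and define
\[
g_i=\frac{4(-1)^i}{(1-r)\epsilon_i}\,(w-x_i),\qquad i=0,\dots,N .
\]
These nodes are real, stable and of first order in $s$. Their zeros are distinct and lie in $Z$, and $2\leq|g_i|\leq8/(1-r)$ on the imaginary axis. Their harmonic mean is $\bar g=4n/((1-r)S)$, where
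\[
S(w)=\sum_{i=0}^N\frac{(-1)^i\epsilon_i}{w-x_i}=\sum_{l=0}^{2N-1}\frac{(-1)^l}{w-\Psi(e^{j\pi l/N})}.
\]

\emph{2) The coherent dynamics.} Let $|w|=1$, and write $w=\Psi(\xi)$ with $|\xi|=R$. Integrate
\[
\frac{2N}{\zeta\,(\zeta^N-\zeta^{-N})\,(w-\Psi(\zeta))}
\]
over the boundary of $1/R'\leq|\zeta|\leq R'$. The integral is $O(N(R')^{-N})$, uniformly in $w$. The residues at the $2N$th roots of unity sum to $S(w)$. The only other poles are $\xi$ and $1/\xi$. Their residues agree, since $\zeta\Psi'(\zeta)$ and $\zeta^N-\zeta^{-N}$ both change sign under $\zeta\mapsto1/\zeta$. Hence
\[
S(w)=\frac{4N}{\xi\Psi'(\xi)\,(\xi^N-\xi^{-N})}+O\big(N(R')^{-N}\big).
\]
On $|\xi|=R$, the quantity $\xi\Psi'(\xi)/\Psi(\xi)$ is positive, so $\xi\Psi'(\xi)$ has winding number one. For large $N$, the first term dominates. Thus $|S|$ is comparable to $NR^{-N}$ on the unit circle, and $S$ has winding number $-(N+1)$ there. Since $S$ has $N+1$ poles in $\D$, it has no zero in $\overline\D$. Therefore $\bar g$ is stable, and $M_1:=\|\bar g\|_\infty=O(e^{\mu n})$.

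\emph{3) The network.} Let $\lambda_2(L)\geq2(1+M_1)$ and $t\geq1$. By \eqref{eq:mpm}, $T_{tL}$ is finite on the imaginary axis, with norm at most $1+2M_1$. By Lemma~\ref{lem:coprime}, $\chi_t=\det(Q+tBL)$ has no zero on the axis, so its number of zeros in $\Cp$ does not depend on $t$. As $t\to\infty$,
\[
t^{1-n}\chi_t\to\pdet L\cdot\frac{\det B}{\bar g}
\]
uniformly on $\Cb$. The limit has no zero, because $\bar g$ is stable and has the same zeros in $\Cb$ as $\det B$. Hence $\chi_1$ has no zero in $\Cb$. So $T_L$ is stable and $\|T_L\|_\infty\leq1+2M_1$. \hfill$\square$

\end{document}
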